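\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Uad}{U_{\textup{ad}}}
\newcommand{\N}{\mathbb{N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[Chattering from a Weierstrass function]
{A short construction of a chattering optimal boundary control
for the heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider Neumann boundary control of the one-dimensional heat equation
with the constraint $|u|\le1$ and a terminal $L^2$-tracking objective.
Christof proved that, for every time horizon, there is a desired state for
which the optimal value is positive and the optimal control is bang-bang
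with infinitely many switching points. We give a short proof of this
theorem. An explicit Weierstrass function serves as the terminal datum of
the adjoint equation, and the sign changes of the switching function follow
from a single comparison with a geometric series.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

Given $T>0$ and $y_d\in L^2(0,1)$, we study the problem
\begin{equation}\label{eq:P}\tag{P}
\left.
\begin{aligned}
\text{Minimize }\ & J(u):=\tfrac12\|y(T,\cdot)-y_d\|_{L^2(0,1)}^2\\
\text{s.t. }\ & \partial_ty-\partial_x^2y=0\ \text{ in }(0,T)\times(0,1),\\
&\partial_xy(\cdot,0)=0,\quad \partial_xy(\cdot,1)=u,\quad y(0,\cdot)=0,\\
\text{and }\ & u\in\Uad:=\{v\in L^2(0,T)\mid |v|\le1\text{ a.e.}\}.
\end{aligned}
\quad\right\}
\end{equation}
An optimal control is called \emph{chattering} if the optimal value is
positive and the control switches infinitely often between its only two
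values $-1$ and $1$. Our aim is a short proof that such controls exist for
every $T>0$; see Theorem~\ref{th:main}.

Let us first recall the background. If the optimal value of \eqref{eq:P} is
positive, then the classical bang-bang principle says that the optimal
control is unique and equals $-\sgn\bar p(\cdot,1)$, where $\bar p$ is the
adjoint state. Its switching points can accumulate only at $T$; see
\cite[Section~3.2.4]{Troeltzsch2010}, and \cite{TW2018} for sparse
controls. Tr\"oltzsch \cite{Troeltzsch2023} constructed examples with
finitely many prescribed switching points and left open whether infinitely
many can occur. Christof \cite[Theorem~4.5]{Christof2025} showed that they
can, and we refer to his paper for the history of the question. His proof
is the only one known to us. It rests on an algorithm that cuts the harmonic
series into blocks of alternating sign and selects, block by block, their
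positions, their lengths, and points at which the resulting power series has
a known sign. The algorithm is verified by an induction over ten properties.

Our proof needs no recursive choices. It has two steps:
\begin{enumerate}[label=\roman*)]
\item We prescribe the terminal value of the adjoint state to be
\[
w(x)=\sum_{j=0}^\infty(-5)^{-j}\bigl(1+\cos(5^j\pi x)\bigr).
\]
At time $T-s$, the adjoint state then has the boundary value
\[
\sum_{j=0}^\infty(-5)^{-j}\bigl(1-\e^{-25^j\pi^2s}\bigr).
\]
For $s=25^{-k}\pi^{-2}$, the $k$-th term outweighs all others together, so
the sum has the sign $(-1)^k$.
\item We let $\bar u$ be minus the sign of this boundary value, and we choose
$y_d$ so that the terminal residual of $\bar u$ is $w$. Expanding the square
in $J$ shows that $\bar u$ is the only minimizer.
\end{enumerate}
The simplification lies in step i). Adding the constant $1$ to each cosine
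makes every summand vanish at $s=0$. The low frequencies are thus small for
small $s$, and later terms do not have to overcome an accumulated partial
sum.

The choice of $y_d$ in step ii) and the use of cosine expansions are taken
from \cite{Christof2025}, where they are attributed to
\cite{Troeltzsch2023}. Letting one term of a lacunary series dominate at each
scale is a classical device from the study of Weierstrass's nondifferentiable
function; see \cite{Hardy1916,Kahane1964}. Our series is also a weighted
relative of Hardy's oscillating series $z-z^2+z^4-z^8+\cdots$
\cite{Hardy1907}. For the heat equation on the real line, infinitely many
sign changes at a fixed point as $t\to\infty$ were obtained by a recursive
construction in \cite[Section~5]{PS2008}.

Section~\ref{sec:2} fixes the notation and states the textbook facts on weak
solutions that we use. Section~\ref{sec:3} contains the estimate behind step
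i), and Section~\ref{sec:4} proves the theorem. Neither the bang-bang
principle nor any result of \cite{Christof2025} enters the proof, and the
two remarks are not needed for it.

\section{Notation and standard facts}\label{sec:2}

We write $\N_0:=\N\cup\{0\}$, denote the inner product and the norm of
$L^2(0,1)$ by $(\cdot,\cdot)$ and $\|\cdot\|$, and denote the dual pairing
of $H^1(0,1)$ by $\langle\cdot,\cdot\rangle$. The space
\[
W:=L^2(0,T;H^1(0,1))\cap H^1(0,T;H^1(0,1)^*)
\]
embeds continuously into $C([0,T];L^2(0,1))$, and the trace map
$p\mapsto p(\cdot,1)$ is continuous from $W$ to $L^2(0,T)$. A trace is
identified with its continuous representative if it has one.

The following facts can be found in
\cite[Sections~3.4 and~3.6]{Troeltzsch2010}. For $u\in L^2(0,T)$ and
$w\in L^2(0,1)$, there are unique $y_u,p_w\in W$ with
\begin{align}
\langle\partial_ty_u,v\rangle+(\partial_xy_u,\partial_xv)&=u(t)v(1),
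& y_u(0)&=0,\label{eq:state}\\
-\langle\partial_tp_w,v\rangle+(\partial_xp_w,\partial_xv)&=0,
& p_w(T)&=w,\label{eq:adjoint}
\end{align}
for all $v\in H^1(0,1)$ and a.a.\ $t\in(0,T)$. The map $w\mapsto p_w$ is
linear and continuous from $L^2(0,1)$ to $W$. For all $y,p\in W$, one has
\[
(y(T),p(T))-(y(0),p(0))
=\int_0^T\langle\partial_ty,p\rangle+\langle\partial_tp,y\rangle\dd t.
\]

Here, $y_u$ is the state of $u$ in \eqref{eq:P}, and $p_w$ solves the
backward heat equation with homogeneous Neumann conditions. The
\emph{adjoint state} of a control $u$ is $p_w$ with $w=y_u(T)-y_d$. Testing
\eqref{eq:state} with $p_w(t)$ and \eqref{eq:adjoint} with $y_u(t)$,
subtracting, and integrating in time gives
\begin{equation}\label{eq:duality}
(y_u(T),w)=\int_0^Tu(t)\,p_w(t,1)\dd t.
\end{equation}

\section{An auxiliary result on lacunary series}\label{sec:3}

All sign changes in this paper come from the following estimate.

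\begin{lemma}[Alternating signs]\label{lem:signs}
Suppose that $\lambda_0>0$ and $\lambda_{j+1}\ge25\lambda_j$ for all
$j\in\N_0$. Then
\[
f(s):=\sum_{j=0}^\infty(-5)^{-j}\bigl(1-\e^{-\lambda_js}\bigr)
\]
is analytic on $(0,\infty)$, and $(-1)^kf(1/\lambda_k)>0$ for all
$k\in\N_0$.
\end{lemma}

\begin{proof}
The series converges uniformly on the half-plane $\operatorname{Re}s>0$, so
$f$ is analytic. In the sum
\[
(-5)^kf(1/\lambda_k)
=\sum_{j=0}^\infty(-5)^{k-j}\bigl(1-\e^{-\lambda_j/\lambda_k}\bigr),
\]
the term with $j=k$ equals $1-1/\e$. As $0\le1-\e^{-r}\le\min(1,r)$ for
$r\ge0$, the $j$-th term has modulus at most $5^{k-j}$ if $j>k$, and at most
$5^{k-j}25^{j-k}=5^{j-k}$ if $j<k$. Hence
\[
(-5)^kf(1/\lambda_k)\ge1-\frac1\e-2\sum_{i=1}^\infty5^{-i}
=\frac12-\frac1\e>0.\qedhere
\]
\end{proof}

\begin{remark}[Power series with prescribed exponents]
The lemma also answers question (Q) of \cite{Christof2025}, even with
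summable coefficients. Given integers $\alpha_m\ge m$, $m\in\N$, that
question asks for a series $P(z)=\sum_m\beta_mz^{\alpha_m}$ with
$\{\beta_m\}\in\ell^q$ for all $q>1$, radius of convergence one, and
infinitely many sign changes on $(0,1)$. Since $\alpha_m\to\infty$, there are
indices $1<m_0<m_1<\dots$ for which $\lambda_j:=\alpha_{m_j}-\alpha_1$
satisfies the assumptions of the lemma. Put $\beta_1:=5/6$,
$\beta_{m_j}:=-(-5)^{-j}$, and $\beta_m:=0$ otherwise. Then
$\{\beta_m\}\in\ell^1$ and $P(z)=z^{\alpha_1}f(-\ln z)$ on $(0,1)$, so $P$
has the sign $(-1)^k$ at $\e^{-1/\lambda_k}$. Its zeros thus accumulate at
$1$, and the identity theorem excludes a radius of convergence larger than
one.
\end{remark}

\section{Construction of a chattering optimal control}\label{sec:4}

From now on, let $\lambda_j:=25^j\pi^2$, and let $f$ be the corresponding
function from Lemma~\ref{lem:signs}.

\begin{theorem}[Chattering]\label{th:main}
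Let $T>0$. For $x\in[0,1]$, $t\in[0,T)$, and $k\in\N_0$, put
\[
w(x):=\sum_{j=0}^\infty(-5)^{-j}\bigl(1+\cos(5^j\pi x)\bigr),\qquad
\sigma(t):=f(T-t),\qquad t_k:=T-\frac1{\lambda_k}.
\]
Define $\bar u:=-\sgn\sigma\in\Uad$ and
$y_d:=y_{\bar u}(T)-w\in L^2(0,1)$. Then:
\begin{enumerate}[label=\roman*)]
\item\label{it:1} The adjoint state $\bar p$ of $\bar u$ has the trace
$\bar p(\cdot,1)=\sigma$. This function is analytic on $[0,T)$ and satisfies
$(-1)^k\sigma(t_k)>0$ whenever $t_k\ge0$.
\item\label{it:2} The control $\bar u$ has a right-continuous representative
$[0,T)\to\{-1,1\}$, which takes the value $(-1)^{k+1}$ at every $t_k\ge0$.
\item\label{it:3} The control $\bar u$ is the unique optimal control of
\eqref{eq:P}, and the optimal value is positive.
\end{enumerate}
Since $t_k$ increases to $T$, both $\bar p(\cdot,1)$ and $\bar u$ change
their sign infinitely many times on $[0,T)$.
\end{theorem}

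\begin{proof}
\ref{it:1} The choice of $y_d$ gives $\bar p=p_w$. The smooth function
\[
1+\e^{-\lambda_j(T-t)}\cos(5^j\pi x)
\]
solves \eqref{eq:adjoint} with terminal datum $1+\cos(5^j\pi x)$. Because
$5^j$ is odd, its value at $x=1$ is $1-\e^{-\lambda_j(T-t)}$. The series for
$w$ converges uniformly, and the linear map from terminal data in $L^2(0,1)$
to traces in $L^2(0,T)$ is continuous. Summing over $j$ with the weights
$(-5)^{-j}$ therefore yields $p_w(\cdot,1)=\sigma$. The remaining claims
follow from Lemma~\ref{lem:signs}.

\ref{it:2} As $\sigma$ is analytic and not identically zero, it has finitely
many zeros in each compact subinterval of $[0,T)$. Consequently,
$t\mapsto-\lim_{\tau\downarrow t}\sgn\sigma(\tau)$ is well defined,
right-continuous, and $\{-1,1\}$-valued. It agrees with $\bar u$ wherever
$\sigma\ne0$, hence almost everywhere and at every $t_k\ge0$.

\ref{it:3} Let $u\in\Uad$ and $h:=y_u(T)-y_{\bar u}(T)$. Then
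$y_u(T)-y_d=w+h$, and \eqref{eq:duality} gives
\[
J(u)-J(\bar u)=\tfrac12\|h\|^2+(h,w)
\ge\int_0^T\sigma\,(u-\bar u)\dd t
=\int_0^T|\sigma|\,|u-\bar u|\dd t.
\]
The last equality holds because $u\ge-1=\bar u$ where $\sigma>0$, and
$u\le1=\bar u$ where $\sigma<0$. Since $\sigma\ne0$ a.e., the last integral
is positive unless $u=\bar u$ a.e. Finally,
$J(\bar u)=\frac12\|w\|^2>0$, because $w$ is continuous and $w(0)=5/3$.
\end{proof}

\begin{remark}[Location of the switching points]
The control $\bar u$ switches exactly once in each interval $(t_k,t_{k+1})$
with $t_k\ge0$. To see this, let $f_L$ be the sum of the terms
$j=0,\dots,L$ of $f$. The estimate in the proof of Lemma~\ref{lem:signs}
applies to $f_L$ for $k\le L$. So $f_L$ vanishes at $0$ and somewhere in each
of the $L$ intervals $(1/\lambda_{k+1},1/\lambda_k)$, $0\le k<L$. It has no
further zeros, since, by Rolle's theorem, a nontrivial linear combination of
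$L+2$ distinct real exponentials has at most $L+1$ real zeros. If $f$ had
alternating signs at three points of $[1/\lambda_{k+1},1/\lambda_k]$, then so
would $f_L$ for large $L$. This would give $f_L$ two zeros in that interval,
a contradiction.
\end{remark}

\end{document}
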